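# Local Minima of the Smoothed Value-at-Risk: A Fourth-Root Law and Its Cause

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed Value-at-Risk (SV@R) of Gaivoronski and Pflug was designed to remove the spurious local minima of historic V@R. We determine how many remain. We consider $N$ independent observations from a smooth, positive, light-tailed density, and portfolios of fixed dimension $d$ whose true V@R has nondegenerate interior critical points. The smoothing parameter $\epsilon$ may be a small constant or may tend to zero, provided that $N\epsilon$ outgrows every power of $\log N$. Then the number of local minima of SV@R, divided by $(N/\epsilon^3)^{d/4}$, converges in mean to an explicit positive constant. In particular, it tends to infinity at a fixed small level of smoothing. The minima form Gaussian clouds associated with all critical points of the true V@R, including saddles and maxima.

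The cause is a second, implicit bandwidth $\sqrt{\epsilon/N}$. Asymptotically, SV@R is one mean-shift step with this bandwidth, started from the saddle point of an explicit function of two variables. If also $N\epsilon^3$ outgrows every power of $\log N$, omitting this step gives an objective which, with probability tending to one, has exactly as many local minima as the true V@R.

## 1 Introduction

The historic Value-at-Risk (V@R) of a portfolio is an order statistic of its past losses. As a function of the portfolio it is piecewise linear and has many local minima. Gaivoronski & Pflug (2005) observed that these multiply as the sample grows, and proposed to minimize instead a weighted average of the losses, the smoothed V@R (SV@R). For a fixed sample they proved that SV@R is twice continuously differentiable and tends to historic V@R with the smoothing parameter $\epsilon$. In their example with 500 observations, a moderate $\epsilon$ removed all visible irregularity.

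In this paper we ask how many local minima SV@R has in a large sample. One might expect that for fixed $\epsilon$ more data can only make the function more regular. We prove the opposite. Under the assumptions of section 2, the number of local minima is asymptotic to a constant times $(N/\epsilon^3)^{d/4}$. We also find where these minima lie and which part of the construction creates them.

Counts are known for unsmoothed order statistics. The $(k+1)$-th largest of generic affine functions on $\mathbb R^d$ has at most $\binom{k+d}{d}$ local minima (Clarkson 1993; see also Edelsbrunner, Garber & Saghafian 2024), which for V@R is of order $N^d$. Peña-Ordieres, Luedtke & Wächter (2020) use a different, kernel-based smoothing of the quantile, and prove convergence of optimal values and feasibility guarantees. To our knowledge, the local minima of SV@R have not been counted.

The closest results in method concern the modes of kernel density estimates: Mammen, Marron & Fisher (1992), Mammen (1995), Konakov & Mammen (1997) and Geshkovski, Rigollet & Sun (2024). We take from them the plan of combining the Kac–Rice formula with a Gaussian approximation. They study sums of independent terms, whose spurious modes appear when the chosen bandwidth shrinks. SV@R is a ratio of sums with exponentially many terms, and its spurious minima appear even when the chosen bandwidth is fixed. Besides the expected count, we obtain a law of large numbers for the count itself.

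Section 2 describes the model. Section 3 splits SV@R into a regular center and a small ripple. Section 4 counts the local minima, and section 5 shows that the center has no spurious ones. Proofs are collected in the Appendix.

## 2 Portfolio losses and SV@R

Consider the portfolios which satisfy the budget constraint and possibly other fixed linear equations. They form an affine space with coordinates $x\in\mathbb R^d$, $d\ge1$. The loss of portfolio $x$ is

$$Y(x)=\zeta+x^T\eta, \tag{1}$$

where $(\zeta,\eta)\in\mathbb R\times\mathbb R^d$ is a linear function of the asset returns. Let $f_x$ be the density of $Y(x)$. For fixed $\alpha\in(0,1)$, the true V@R is the number $V(x)$ with $\mathbb P\{Y(x)>V(x)\}=\alpha$.

Independent observations $(\zeta_i,\eta_i)$, $i=1,\dots,N$, give losses $Y_i(x)$. With $k=\lfloor\alpha N\rfloor$, historic V@R is the $(k+1)$-th largest of them. Given a smoothed step function $\varphi$ and $\mathbf y\in\mathbb R^N$, put

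$$c_i(\mathbf y)=\sum_{|U|=k,\ i\notin U}\ \prod_{j\in U}\varphi\Big(\frac{y_i-y_j}{\epsilon}\Big)\prod_{j\notin U\cup\{i\}}\varphi\Big(\frac{y_j-y_i}{\epsilon}\Big). \tag{2}$$

The SV@R of Gaivoronski & Pflug (2005, equations (26)–(27)) is

$$F(x)=S\big(Y_1(x),\dots,Y_N(x)\big),\qquad S(\mathbf y)=\frac{\sum_i c_i(\mathbf y)\,y_i}{\sum_i c_i(\mathbf y)}. \tag{3}$$

Let $M_N(B)$ be the number of local minima of $F:\mathbb R^d\to\mathbb R$ which lie in a set $B$. Fix a compact convex set $D$ with nonempty interior, for example the portfolios without short sales. We make four assumptions.

1. *Returns.* The vector $(\zeta,\eta)$ has a positive $C^3$ density $p$. The density and its derivatives up to order three decay exponentially.

2. *True V@R.* The function $V$ has at least one critical point in $D$. All such points are interior and have a nonsingular Hessian.

3. *Step function.* The function $\varphi$ is nonincreasing and $C^2$, equals 1 on $(-\infty,0]$ and equals 0 on $[1,\infty)$. Its second derivative is the integral of a function of bounded variation.

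4. *Smoothing parameter.* We have $\epsilon=\epsilon_N\to\epsilon_*\in[0,\epsilon_0)$ and $N\epsilon/(\log N)^j\to\infty$ for every $j$. The constant $\epsilon_0>0$ depends only on $p,\varphi,\alpha,D$ and is chosen in the Appendix.

The cubic spline (28) of Gaivoronski and Pflug satisfies assumption 3. A nondegenerate normal law satisfies assumptions 1 and 2 if $\alpha<1/2$ and the optimal portfolio is interior.

Two derived quantities appear throughout:

$$h=\sqrt{\epsilon/N},\qquad n=Nh=\sqrt{N\epsilon}=\epsilon/h. \tag{4}$$

We write $\tilde O(a)$ for a quantity bounded by $C(\log N)^Ca$, with nonrandom $C$, uniformly in $x$ and other free variables. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$.

## 3 Two components of SV@R

Define

$$g(u,s)=\log\big(\varphi(u)+e^s\varphi(-u)\big),\qquad \Lambda(x,y,s)=\sum_{j=1}^N g\Big(\frac{Y_j(x)-y}{\epsilon},s\Big)-ks. \tag{5}$$

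Thus $g=0$ for $u\le-1$ and $g=s$ for $u\ge1$. The population counterpart of $\Lambda/N$ is

$$\Gamma_\epsilon(x,y,s)=s\big(\mathbb P\{Y(x)>y\}-\alpha\big)+\epsilon\int_{-1}^1\big(g(u,s)-s\mathbb I_{u>0}\big)f_x(y+\epsilon u)\,du. \tag{6}$$

This expression is $C^3$ in $(\epsilon,x,y,s)$, also at $\epsilon=0$. As a function of $(y,s)$, $\Gamma_0$ has the nondegenerate saddle point $(V(x),0)$. For small $\epsilon$, the implicit function theorem gives a stationary point $(V_\epsilon(x),s_\epsilon(x))$ of $\Gamma_\epsilon$ which is $C^2$ in $(\epsilon,x)$, with $V_0=V$. We take $\epsilon_0$ so small that $V_\epsilon$ satisfies assumption 2 and has the same number and types of critical points as $V$.

Let $R_x=\{(y,s):|y-V(x)|\le\delta,\ |s|\le\delta\}$, with a small constant $\delta$ chosen in the Appendix. The *center* $\hat V(x)$ is the first coordinate of the stationary point $(\hat V(x),\hat s(x))$ of $\Lambda(x,\cdot,\cdot)$ in $R_x$. If there is not exactly one such point, put $\hat V(x)=V_\epsilon(x)$. This exception will have negligible probability.

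The Hessian of $\Gamma_\epsilon/\epsilon$ in the variables $(y/\epsilon,s)$ is

$$A_\epsilon(x,y,s)=\int_{-1}^1\begin{pmatrix}g_{uu}&-g_{us}\\-g_{us}&g_{ss}\end{pmatrix}(u,s)\,f_x(y+\epsilon u)\,du. \tag{7}$$

With its entries evaluated at $(V_\epsilon(x),s_\epsilon(x))$, set

$$\sigma^{-2}=A_{12}^2/A_{22}-A_{11},\qquad f=f_x(V_\epsilon(x)). \tag{8}$$

For $\epsilon=0$ we have $A_{11}=0$, $A_{12}=-f$ and $A_{22}=\kappa f$, so that $\sigma^2=\kappa/f$. Here

$$\kappa=2\int_0^1\frac{\varphi(u)}{(1+\varphi(u))^2}\,du.$$

Let $w$ be the centered normal density with variance $\sigma^2$, and let $K(r)=r\,w(r)$.

**Theorem 1** *Suppose that assumptions 1–4 hold. Put $r_i=(Y_i(x)-\hat V(x))/h$ and $\bar\eta_i=\eta_i-\nabla V_\epsilon(x)$. Outside an event of negligible probability, uniformly in $x\in D$,*

$$F(x)=\hat V(x)+\frac{h}{nf}\sum_iK(r_i)+\tilde O(h/n), \tag{9}$$

$$\nabla F(x)=\nabla V_\epsilon(x)+\frac1{nf}\sum_iK'(r_i)\,\bar\eta_i+\tilde O(1/n), \tag{10}$$

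$$\nabla^2F(x)=\frac1{hnf}\sum_iK''(r_i)\,\bar\eta_i\bar\eta_i^T+\tilde O\big(1/(hn)\big). \tag{11}$$

*Each of the three sums is $\tilde O(\sqrt n)$.*

The second term of (9), which we call the *ripple*, is a mean-shift step in the sense of Fukunaga & Hostetler (1975). Its bandwidth is of order $h$.

An informal explanation is as follows. A term of (2) declares $k$ losses to lie above $y_i$. Of order $N\epsilon$ losses are close enough to $y_i$ to be declared on the wrong side. These errors nearly cancel, and change the rank by only about $\sqrt{N\epsilon}$. So only about $n$ observations receive appreciable weight.

The ripple has the small height $h/\sqrt n=\epsilon^{1/4}N^{-3/4}$ but oscillates on the scale $h$. Its curvature is therefore of order $1/(h\sqrt n)=(N/\epsilon^3)^{1/4}$, which diverges.

## 4 Number and location of local minima

Let $x^*$ be a critical point of $V_{\epsilon_*}$ in $D$, with Hessian $\mathcal H$, and let $x_N^*\to x^*$ be the corresponding critical point of $V_\epsilon$. Evaluate $f$ and $\sigma$ at $(\epsilon_*,x^*)$. Write $\mathbb E^*$ for expectation given $Y(x^*)=V_{\epsilon_*}(x^*)$.

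Let $W$ be the centered Gaussian symmetric matrix with $\mathbb E\,(\operatorname{tr}BW)^2=\mathbb E^*(\eta^TB\eta)^2$ for all symmetric $B$. Let $\det_+$ equal the determinant on positive definite matrices and zero elsewhere. Define

$$\mathcal C(x^*)=\Big(\frac{15}{16\sqrt\pi f\sigma^3}\Big)^{d/2}\frac{\mathbb E\det_+W}{|\det\mathcal H|}. \tag{12}$$

This constant is positive, because $\eta$ has a conditional density and so $W$ is nondegenerate. Finally, let $\gamma_{x^*}$ be the centered normal law with covariance

$$\frac{3}{8\sqrt\pi f\sigma}\,\mathcal H^{-1}\,\mathbb E^*(\eta\eta^T)\,\mathcal H^{-1}.$$

**Theorem 2** *Suppose that assumptions 1–4 hold. Then*

$$\Big(\frac{\epsilon^3}{N}\Big)^{d/4}M_N(D)\ \longrightarrow\ \sum_{x^*}\mathcal C(x^*)\quad\text{in }L^1, \tag{13}$$

*where the sum runs over all critical points of $V_{\epsilon_*}$ in $D$. For each of them and every bounded open box $B$,*

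$$\Big(\frac{\epsilon^3}{N}\Big)^{d/4}M_N\big(x_N^*+(N\epsilon)^{-1/4}B\big)\ \longrightarrow\ \mathcal C(x^*)\,\gamma_{x^*}(B)\quad\text{in }L^1. \tag{14}$$

The theorem has the following consequences.

1. *A fixed small smoothing parameter does not suffice.* For constant $\epsilon<\epsilon_0$ the number of local minima grows like $N^{d/4}$, the fourth root of the order of Clarkson's bound. No step function allowed by assumption 3 changes the exponent.

2. *Local minima also surround bad portfolios.* The constant (12) involves only $|\det\mathcal H|$. A saddle or a local maximum of V@R therefore produces the same order of local minima of SV@R as the optimum does.

3. *A typical local minimum converges slowly.* Suppose that $V$ has a single critical point, and choose $X_N$ uniformly among the local minima of $F$ in $D$. Then $(N\epsilon)^{1/4}(X_N-x_N^*)$ converges in law to $\gamma_{x^*}$.

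If $\epsilon\to0$, the constant depends on $\varphi$ only through $\kappa$:

$$\mathcal C(x^*)=\Big(\frac{225f}{256\pi\kappa^3}\Big)^{d/4}\frac{\mathbb E\det_+W}{|\det\nabla^2V(x^*)|}. \tag{15}$$

For example, take two jointly normal assets with equal means. Let $\sigma_0$ be the standard deviation of the minimum variance portfolio, assumed interior. In suitable coordinates $V''(x^*)=\sigma_0z_{1-\alpha}$, where $z_{1-\alpha}$ is the standard normal quantile, and $\mathbb E\det_+W=\sigma_0^2\sqrt{3/(2\pi)}$. The cubic spline has $\kappa\approx0.334$. For $\alpha=0.05$ the asymptotic count is then about $0.39\,(N\sigma_0^3/\epsilon^3)^{1/4}$. Such slow growth is easy to miss in one-dimensional plots.

## 5 Removing the spurious minima

By Theorem 1, $F-\hat V=\tilde O(\epsilon^{1/4}N^{-3/4})$. For $\epsilon$ not too small, this difference accounts for all the spurious minima.

**Theorem 3** *Suppose that assumptions 1–4 hold and that $N\epsilon^3/(\log N)^j\to\infty$ for every $j$. Then, outside an event of negligible probability, $\hat V$ has exactly as many critical points and exactly as many local minima in $D$ as $V$.*

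The center is found from the two equations $\Lambda_y=\Lambda_s=0$, and a Newton step costs $O(N)$ operations once the losses are known. With $s$ frozen at zero, $\Lambda_s=0$ defines a kernel quantile of the kind used by Peña-Ordieres et al. (2020). Theorem 3 is the behavior one expects of such estimators, and it serves here to locate the source of the minima in Theorem 2.

## 6 Summary

Under assumptions 1–4, SV@R has of order $(N/\epsilon^3)^{d/4}$ local minima. Its weights find a regular center, but the final averaging over individual observations adds a ripple of diverging curvature.

The results are asymptotic and concern fixed dimension, independent light-tailed observations and $\epsilon<\epsilon_0$. They do not count constrained minima on the boundary of $D$, and they do not cover a binding return constraint estimated from the same sample.

## 7 Appendix: proofs

Put $\lambda=\log N$ and let $D^+$ be the closed unit neighborhood of $D$. The sample size is always large, and $c,C$ denote positive constants which may change from line to line.

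Let $A^0=A_0(x,V(x),0)$. Choose $\delta\le1/4$ and then $\epsilon_0\le1/10$ so that, in addition to the requirement of section 3, the following hold for $x\in D^+$ and $\epsilon\le\epsilon_0$.

(a) The point $(V_\epsilon(x),s_\epsilon(x))$ is within $\delta/2$ of $(V(x),0)$.

(b) On $R_x$ we have $\|A_\epsilon-A^0\|\le\frac13\|(A^0)^{-1}\|^{-1}$, and $A_{22}$, $-A_{12}$ and $A_{12}^2/A_{22}-A_{11}$ are at least $c$.

(c) For $|y-V(x)|\le1$ and $|s|\le1$ we have $A_{11}+A_{12}/2+A_{22}/16\le-c$.

This is possible by continuity. For (c), use $\int g_{uu}\,du=0$, $\int g_{us}\,du=1$ and $0\le g_{ss}\le1/4$.

### 7.1 The weights

For a polynomial $P$ write $f_x^P(y)=\int P(v)\,p(y-x^Tv,v)\,dv$.

**Lemma 4** *There is an event $\mathcal E$, whose complement has negligible probability, on which $|\zeta_j|+|\eta_j|\le\lambda^2$ for all $j$ and*

$$\sum_j\psi\Big(\frac{Y_j(x)-y}{\ell}\Big)P(\eta_j)=N\ell\int\psi(u)f_x^P(y+\ell u)\,du+\tilde O(\sqrt{N\ell}). \tag{16}$$

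*This holds uniformly over $x\in D^+$, $y\in\mathbb R$, $\ell\in\{h,\epsilon\}$, polynomials $P$ of degree at most two with bounded coefficients, and functions $\psi$ of bounded supremum and variation which vanish outside $[-\lambda^3,\lambda^3]$ or are bounded by $Ce^{-cu^2}$. Without the last condition on $\psi$, it holds with error $\tilde O(\sqrt N)$.*

**Proof.** Truncation at $|\zeta|+|\eta|\le\lambda^2$ changes probabilities and means negligibly. Fix $x$, an interval $J$, and the positive or negative part of a monomial of degree at most two. By Bernstein's inequality, its sum over the observations with $Y_j(x)\in J$ is within $\lambda^6\big(1+\sqrt{N\min(|J|,1)}\big)$ of its mean, except with probability $2e^{-c\lambda^2}$.

Take a union bound over $x$ and the endpoints of $J$ in grids of mesh $N^{-2}$. Within the truncation region, every set $\{Y(x)\in J\}$ lies between two grid sets whose widths differ by $\tilde O(N^{-2})$. So the bound holds for all $x$ and $J$, up to a constant. Integration by parts gives (16), Gaussian tails of $\psi$ being negligible. □

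**Lemma 5** *On $\mathcal E$, for every $x\in D^+$, the function $\Lambda(x,\cdot,\cdot)$ has exactly one stationary point in $R_x$. It is $C^1$ in $x$, and*

$$\hat V-V_\epsilon=\tilde O(N^{-1/2}),\qquad |\hat s-s_\epsilon|+|\nabla\hat V-\nabla V_\epsilon|+\epsilon|\nabla\hat s-\nabla s_\epsilon|=\tilde O(1/n).$$

**Proof.** In the variables $(y/\epsilon,s)$, the Hessian of $\Lambda/n^2$ is $A_\epsilon+\tilde O(1/n)$ by (16). By (b) and the contraction principle, the gradient of $\Lambda/n^2$ is injective on $R_x$ with a Lipschitz inverse. Moreover, the image of a ball of radius $r$ contains the ball of radius $cr$ about the image of its center.

We have $\Lambda_s=N\partial_s\Gamma_\epsilon+\tilde O(\sqrt N)$ and $\partial_y\partial_s\Gamma_\epsilon=A_{12}\le-c$. Hence $\Lambda_s(x,y_0,s_\epsilon)=0$ for some $y_0=V_\epsilon+\tilde O(N^{-1/2})$. At this point

$$\epsilon\Lambda_y=n^2\partial_y\Gamma_\epsilon+\tilde O(n)=\tilde O(n).$$

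So there is a stationary point within $\tilde O(1/n)$ of $(y_0/\epsilon,s_\epsilon)$.

If the losses move with velocities $\beta_j$, the stationary point moves with the velocity $(\dot V,\dot s)$ determined by

$$\sum_j\big[g_{uu}(\beta_j-\dot V)+g_{us}\,\epsilon\dot s\big]=0,\qquad \sum_j\big[g_{us}(\beta_j-\dot V)+g_{ss}\,\epsilon\dot s\big]=0. \tag{17}$$

Here the derivatives of $g$ are taken at $(u_j,\hat s)$, with $u_j=(Y_j-\hat V)/\epsilon=r_j/n$. Take $\beta_j=e^T\eta_j$ for a unit vector $e$ and divide by $n^2$. By (16), the coefficients of this system for $(\dot V,\epsilon\dot s)$ are within $\tilde O(1/n)$ of those of the population system, which is uniformly invertible. □

The next lemma is the main step. It applies the classical saddle point method (Daniels 1954) to the weights and their derivatives.

**Lemma 6** *Fix $x\in D^+$ and numbers $|\beta_j|\le\lambda^2$. Let $c_i(t)$ be the weights of the losses $Y_j(x)+ht\beta_j$, and put $v_j=\beta_j-\dot V$, with $\dot V$ from (17). On $\mathcal E$ there is a positive $C^2$ function $\nu(t)$ such that*

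$$\nu(t)c_i(t)-w(r_i+tv_i)$$

*and its first two derivatives at $t=0$ are $\tilde O(1/n)$ if $|r_i|\le\lambda$, and negligible otherwise. If $|r_i|>2n$, then $c_i(t)=0$ near $t=0$.*

**Proof.** Put $q(u,s)=\varphi(u)+e^s\varphi(-u)$. The weight $c_i$ is the coefficient of $e^{ks}$ in a product of such factors. Hence, for any real $s_0$,

$$c_i(t)=\frac1{2\pi n}\int_{-\pi n}^{\pi n}e^{-ks}\prod_{j\ne i}q\Big(u_j+\frac{tv_j-r}{n},\,s\Big)\,d\theta, \tag{18}$$

where $r=r_i+tv_i$ and $s=s_0+\mathrm i\theta/n$. For complex $|s|\le1$ we have $\operatorname{Re}q\ge c$, so $g$ extends analytically in $s$. Define

$$L(t,r,\omega)=\sum_jg\Big(u_j+\frac{tv_j-r}{n},\,s\Big)-ks,\qquad s=\hat s+\frac{t\epsilon\dot s+\omega}{n}.$$

By (17), $v_j$ and $\epsilon\dot s$ are $\tilde O(1)$. At the origin, $L_r=L_\omega=0$ by stationarity and $L_{tr}=L_{t\omega}=0$ by (17).

On the region $|t|\le1$, $|r|+|\omega|\le\lambda^3$, only $O(n^2)$ summands of $L$ are not affine. The second derivatives of each have Lipschitz constant $\tilde O(n^{-3})$. Therefore, in the $C^2$ norm on this region,

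$$L(t,r,\omega)-L(t,0,0)=\tfrac12\big(A_{11}r^2+2A_{12}r\omega+A_{22}\omega^2\big)+\tilde O(1/n), \tag{19}$$

with $A$ as in (8).

*The case $|r_i|\le\lambda$.* Choose $s_0$ in (18) so that $\omega=-A_{12}r/A_{22}+\mathrm i\theta$. The quadratic form in (19) becomes $-r^2/(2\sigma^2)-A_{22}\theta^2/2$. For $|\theta|\le\lambda$ the integrand is $e^L/(1+e^s)$. Take

$$\nu(t)=n\,\sigma^{-1}\sqrt{A_{22}}\,(1+e^{\hat s})\,e^{-L(t,0,0)}.$$

Then this part of (18), multiplied by $\nu(t)$, equals $w(r)+\tilde O(1/n)$, together with two derivatives in $t$.

For the remaining $\theta$ use the inequality

$$|q(u,s_0+\mathrm i\vartheta)|\le q(u,s_0)\exp\big(-g_{ss}(u,s_0)(1-\cos\vartheta)\big).$$

The sum of $g_{ss}$ over the factors is at least $cn^2$. So at $t=0$ the integrand is at most $Ce^{L(0,0,0)-c\theta^2}$, even after two factors are removed. Two differentiations cost at most a factor $N^C$. Hence this part is negligible after multiplication by $\nu$.

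*The case $\lambda<|r_i|\le2n$.* Take $s_0=\hat s+u_i/4$. By (18), $c_i$ and its first two derivatives at zero are at most $N^C\exp\Lambda(x,Y_i,s_0)$. Taylor's formula at the stationary point, (16) and (c) give

$$\Lambda(x,Y_i,s_0)\le L(0,0,0)-cr_i^2.$$

So both $\nu c_i$ and $w(r_i+tv_i)$ are negligible, with two derivatives.

*The case $|r_i|>2n$.* We have $\sum_jg_s(u_j,\hat s)=k$, where $0\le g_s\le1$ and some terms lie strictly between 0 and 1. Hence $\#\{u_j\ge1\}<k<\#\{u_j>-1\}$. If $u_i>2$, every set $U$ in (2) contains an index with $u_j<1$. If $u_i<-2$, every $U$ omits an index with $u_j>-1$. In both cases each term has a factor which vanishes near $t=0$. □

**Proof of Theorem 1.** We work on $\mathcal E$ and allow $x\in D^+$. In the notation of Lemma 6,

$$S\big((Y_j+ht\beta_j)_j\big)=\hat V+ht\dot V+h\,\frac{\mathcal A(t)}{\mathcal B(t)},\qquad \mathcal A=\sum_i(r_i+tv_i)\nu c_i,\quad \mathcal B=\sum_i\nu c_i. \tag{20}$$

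There are $\tilde O(n)$ indices with $|r_i|\le\lambda$. So for $j=0,1,2$,

$$\mathcal A^{(j)}(0)=\sum_iK^{(j)}(r_i)v_i^j+\tilde O(1),\qquad \mathcal B^{(j)}(0)=\sum_iw^{(j)}(r_i)v_i^j+\tilde O(1). \tag{21}$$

Take $\beta_i=e^T\eta_i$ with $|e|=1$. The functions $K,K',K'',w',w''$ integrate to zero. By (16), the corresponding sums are $O(nh)+\tilde O(\sqrt n)=\tilde O(\sqrt n)$, while $\mathcal B(0)=nf+\tilde O(\sqrt n)$. The quotient rule gives

$$(\mathcal A/\mathcal B)^{(j)}(0)=\frac1{nf}\sum_iK^{(j)}(r_i)v_i^j+\tilde O(1/n).$$

By Lemma 5, replacing $\dot V$ by $e^T\nabla V_\epsilon$ costs $\tilde O(1/n)$. Since $e$ is arbitrary, (9)–(11) follow. □

We also need some information on the sensitivities $a_i=\partial S/\partial y_i$. Adding a constant to all losses adds it to $S$, so $\sum_ia_i=1$.

**Lemma 7** *(i) For every $\mathbf y$, the first and second derivatives of $S$ are bounded by $N^C$. Moreover, $a_i=0$ unless $y_i$ is within $2\epsilon$ of the $(k+1)$-th largest loss.*

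*(ii) There is $c_0>0$ such that on $\mathcal E$, for every $x\in D$, at least $c_0n$ indices satisfy $a_i\ge c_0/n$ and $|Y_i(x)-V(x)|\le1$.*

**Proof.** (i) A term of $\sum_ic_i$ labels one index $i$ as the pivot, $k$ indices as upper and the rest as lower. Let $T_J$ be this term with the factors indexed by $J$ omitted. We claim that for $j\in J$, changing at most three labels produces a labeling whose $T_{J\setminus\{j\}}$ is at least the old $T_J$.

Nothing is needed if $j$ is the pivot or its factor is 1. By symmetry, assume that $j$ is upper and $y_j<y_i$. If some lower index $l$ has $y_l\ge y_i$, exchange $j$ and $l$. Otherwise make $i$ upper. Among $j$ and the lower indices, make the one with the largest loss the pivot and the others lower. In both cases no factor decreases, and each relabeled index is the pivot or has factor 1. This proves the claim.

Each labeling has at most $(3N)^3$ preimages. So $\sum T_J\le(3N)^6\sum_ic_i$ for $|J|\le2$, and the first two derivatives of every $c_l$ are bounded by $N^C\sum_ic_i$. Further, $c_l=0$ unless $y_l$ is within $\epsilon$ of the $(k+1)$-th largest loss (Gaivoronski & Pflug 2005, Lemma 3). Also, $c_l$ is locally independent of $y_i$ when $|y_i-y_l|>\epsilon$. Both assertions now follow from (3).

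(ii) On $|r|\le\sigma/2$ we have $K'(r)/f\ge2c_1$ for a constant $c_1>0$. By (16), the number of $r_i$ in this interval is of exact order $n$. Let $I$ consist of those among these indices with $a_i<c_1/n$, and take $\beta=\mathbb I_I$. Then $\dot V=O(1/n)$ by (17), and (20)–(21) give

$$\frac{c_1|I|}{n}\ge\sum_{i\in I}a_i=\frac1{nf}\sum_{i\in I}K'(r_i)+\tilde O(n^{-1/2})\ge\frac{2c_1|I|}{n}-\tilde O(n^{-1/2}).$$

Hence $|I|=o(n)$. □

### 7.2 The local limit

Let $Q=[0,1]^d$, and for $z\in Q$ put

$$Z_{N,x}(z)=\frac{\sqrt n}{h}\Big(F(x+hz)-\hat V(x)-hz^T\nabla V_\epsilon(x)\Big).$$

Let $Z_x$ be the centered stationary Gaussian field with covariance

$$\mathbb E\,Z_x(z)Z_x(z')=\frac1f\,\mathbb E\Big[\int K(r+z^T\bar\eta)K(r+z'^T\bar\eta)\,dr\ \Big|\ Y(x)=V_{\epsilon_*}(x)\Big], \tag{22}$$

where $f$, $K$ and $\bar\eta$ are taken at $\epsilon_*$. Call $\Psi:C^2(Q)\to\mathbb R$ *admissible* if $|\Psi(a)-\Psi(b)|\le C(1+\|a\|+\|b\|)^C\|a-b\|$.

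**Lemma 8** *Suppose that $x_N\to x$ in $D$ and that $\Psi,\Psi'$ are admissible. Then $\mathbb E\Psi(Z_{N,x_N})\to\mathbb E\Psi(Z_x)$. If also $x_N'\to x$ and $|x_N-x_N'|\ge c/\sqrt n$, then*

$$\mathbb E\,\Psi(Z_{N,x_N})\Psi'(Z_{N,x_N'})\to\mathbb E\Psi(Z_x)\,\mathbb E\Psi'(Z_x).$$

**Proof.** We prove the second statement. The first follows by the same argument with one point. Define

$$\Xi_x(y)(z)=\frac1{f\sqrt n}\sum_{i:\,|Y_i(x)-y|\le\lambda^3h}K\Big(\frac{Y_i(x)-y}{h}+z^T\bar\eta_i\Big).$$

On $\mathcal E$, Lemma 5 gives $r_i(x+hz)=r_i(x)+z^T\bar\eta_i+\tilde O(1/n)$. Between $x$ and $x+hz$, the quantities $f$, $\sigma$ and $\nabla V_\epsilon$ change by $O(h)$, and $h\le1/n$. So Theorem 1, applied at $x+hz$, gives

$$\|Z_{N,x}-\Xi_x(\hat V(x))\|_{C^2}=\tilde O(n^{-1/2}).$$

By (16) for $K,\dots,K'''$, on $\mathcal E$ we also have $\|\Xi_x(y)\|_{C^2}=\tilde O(1)$ and, up to a negligible term, $\|\Xi_x(y)-\Xi_x(y')\|_{C^2}=\tilde O(|y-y'|/h)$. By Lemma 7(i) and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes negligibly to all expectations below.

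*Deterministic centers.* Let $y_N,y_N'\to V_{\epsilon_*}(x)$ be nonrandom. Every derivative of $\Xi_{x_N}(y_N)$ at a point of $Q$ is a sum of $N$ independent terms with $m$-th absolute moments $O(hn^{-m/2})$. Its mean is $O(h\sqrt n)=o(1)$, because all derivatives of $K$ integrate to zero. The substitution $Y=y_N+hr$ shows that the covariance tends to (22). Lyapunov's theorem gives convergence of finite-dimensional laws. Rosenthal's inequality and the Sobolev embedding bound all moments of the $C^3$ norm, which gives tightness in $C^2(Q)$ and uniform integrability.

Each of the two fields uses only the observations in a slab. An observation lies in both slabs with probability $\tilde O(h^2/|x_N-x_N'|)$, since $(Y(x),e^T\eta)$ has a bounded density for unit $e$. The cross-covariances are therefore $\tilde O(h\sqrt n)=o(1)$, and the limits are independent. Thus

$$\Pi(y,y')=\Psi(\Xi_{x_N}(y))\,\Psi'(\Xi_{x_N'}(y'))$$

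satisfies $\mathbb E\Pi(y_N,y_N')\to\mathbb E\Psi(Z_x)\,\mathbb E\Psi'(Z_x)$.

*Random centers.* Put $\hat\xi=(\hat V(x_N),\hat V(x_N'))$ and $\Delta=hn^{-1/4}$. Let $\chi_\xi$, $\xi\in\Delta\mathbb Z^2$, be the partition of unity by products of hat functions. By the estimates above, the expectation in the lemma is

$$\sum_\xi\mathbb E\,\Pi(\xi)\chi_\xi(\hat\xi)+o(1).$$

The sum may be restricted to the polynomially many $\xi$ within $\tilde O(N^{-1/2})$ of $(V_\epsilon(x_N),V_\epsilon(x_N'))$.

Fix $\xi$, and let $\mathcal U$ be the union of its two slabs. Draw the number and positions of the observations in $\mathcal U$ twice, independently. Complete both configurations to samples of size $N$, using one further independent sequence of observations conditioned on $\mathcal U^c$. The centers $\hat\xi'$ of the second sample have the law of $\hat\xi$ and are independent of $\Pi(\xi)$ computed from the first.

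Since $N\mathbb P(\mathcal U)=\tilde O(n)$, Bernstein's inequality and a grid argument show that the counting functions $y\mapsto\#\{Y_j\le y\}$ of the two samples differ by $\tilde O(\sqrt n)$, at both portfolios, except with negligible probability. After integration by parts, the same bound holds for $\epsilon\Lambda_y$ and $\Lambda_s$. The Lipschitz inverse in the proof of Lemma 5 then gives

$$|\hat\xi-\hat\xi'|=\tilde O(\epsilon n^{-3/2})=\tilde O(\Delta n^{-1/4}).$$

Hence, up to a negligible term,

$$\big|\mathbb E\,\Pi(\xi)\chi_\xi(\hat\xi)-\mathbb E\Pi(\xi)\,\mathbb E\chi_\xi(\hat\xi)\big|\le\tilde O(n^{-1/4})\,\mathbb P\{|\hat\xi-\xi|_\infty\le2\Delta\}.$$

These errors sum to $o(1)$. The convergence of $\mathbb E\Pi(\xi)$ is uniform over the relevant $\xi$, because it holds along every sequence of them. This proves the lemma. □

### 7.3 Counting the minima

The next lemma is a Kac–Rice formula (see Azaïs & Wschebor 2009). Translation equivariance of $S$ allows a direct proof. Put

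$$G=\nabla Z_{N,x}(0)=\sqrt n\,\big(\nabla F(x)-\nabla V_\epsilon(x)\big),\qquad H=\nabla^2Z_{N,x}(0)=h\sqrt n\,\nabla^2F(x).$$

**Lemma 9** *Almost surely $F$ has no degenerate critical point. The measure $\mathbb E[\det_+H;\,G\in db]$ has a continuous density $\rho_{N,x}$, and for Borel sets $B\subset D$*

$$(h\sqrt n)^d\,\mathbb EM_N(B)=n^{d/2}\int_B\rho_{N,x}\big(-\sqrt n\,\nabla V_\epsilon(x)\big)\,dx. \tag{23}$$

**Proof.** Write each sample uniquely as $\omega\oplus b$, where $\omega$ is a sample with $\eta_1=0$ and $\oplus\,b$ adds $b$ to every $\eta_i$. Then $F(x;\omega\oplus b)=F(x;\omega)+b^Tx$. Sard's theorem for the $C^1$ map $\nabla F(\cdot\,;\omega)$ gives the first claim.

Let $\mathbf p$ be the density of the sample. The measure $\mathbb E[\det_+\nabla^2F(x);\,\nabla F(x)\in db]$ has density

$$\int\det\nolimits_+\nabla^2F(x;\omega)\ \mathbf p\big(\omega\oplus(b-\nabla F(x;\omega))\big)\,d\omega.$$

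This is continuous in $b$ by dominated convergence. Indeed, $\sup_b\mathbf p(\omega\oplus b)$ decays exponentially in $\omega$, and the determinant grows polynomially by Lemma 7(i). By the area formula, applied for each $\omega$, the integral of this density over $x\in B$ at $b=0$ is $\mathbb EM_N(B)$. Rescaling gives (23). □

Let $\rho_x$ be the density of $\mathbb E[\det_+\nabla^2Z_x(0);\,\nabla Z_x(0)\in db]$. Since $\int K'K''=0$, the gradient and Hessian of $Z_x$ at a point are independent. So $\rho_x$ is a multiple of a nondegenerate normal density.

**Lemma 10** *Uniformly in $x\in D$ we have $\rho_{N,x}(b)\le C(1+|b|)^{-d-1}$. If $x_N\to x$ and $b_N\to b$, then $\rho_{N,x_N}(b_N)\to\rho_x(b)$.*

**Proof.** Condition on $\mathbf y=(Y_i(x))_i$. The $\eta_i$ are then independent, and

$$\nabla F=\sum_ia_i\eta_i,\qquad \nabla^2F=\sum_{i,j}\partial_{ij}S(\mathbf y)\,\eta_i\eta_j^T.$$

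Call the indices described in Lemma 7(ii) *regular*. Let $\mathcal G\supset\mathcal E$ be the event that there are at least $c_0n$ of them. It is determined by $\mathbf y$. All sets of indices below are chosen as functions of $\mathbf y$.

*Sums over regular indices.* For regular $i$, the conditional densities of $\eta_i$ belong to a compact family with nonsingular covariances, bounded third moments and gradients bounded in $L^1$. Their characteristic functions are therefore bounded by $(1+c|t|^2)^{-1/2}$. If $I$ consists of at least $\tau n$ regular indices, the characteristic function of $G_I=\sqrt n\sum_{i\in I}a_i\eta_i$ is bounded by

$$(1+c|t|^2/n)^{-\tau n/2}\le C_\tau(1+|t|^2)^{-d-1}.$$

So the conditional density of $G_I$ is bounded and Lipschitz, with constants depending only on $\tau$.

*A bound on $\mathcal G$.* Let $T$ be a vector of polynomials of degree at most two in the $\eta_i$, with coefficients depending on $\mathbf y$. We claim that for $m\ge1$ and every Borel set $B$ of volume $|B|$,

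$$\mathbb E\big[|T|^m;\,G\in B,\ \mathcal G\big]\le C_m\,|B|\,\mathbb E\big[|T|^m;\,\mathcal G\big]. \tag{24}$$

Take three disjoint blocks of $\lfloor c_0n/3\rfloor$ regular indices, and let $E_l$ integrate out the $l$-th block. As in the decomposition of Hoeffding (1948), $\prod_l(1-E_l)T=0$, because each monomial misses some block. So $T$ is a signed sum of seven conditional expectations of $T$, each of which does not involve some block. Integrating first over that block bounds the probability of $G\in B$ by $C|B|$. Jensen's inequality gives (24).

*The complement of $\mathcal G$.* For $T=(1,G,H)$ we claim that $\mathbb E[|T|^m;\,G\in B,\ \mathcal G^c]$ is at most $|B|$ times a negligible factor. Some $a_i$ is at least $1/N$, so it suffices to treat this event for a fixed $i$.

With $y_i$ and the other observations fixed, the condition $G\in B$ confines $\eta_i$ to a set of volume at most $N^d|B|$. By Lemma 7(i) and assumption 1, the integral of $|T|^m\,p(y_i-x^T\eta_i,\eta_i)$ over this set is at most

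$$N^C|B|\,e^{-c|y_i|}\Big(1+\sum_{j\ne i}|\eta_j|\Big)^{2m}.$$

Where $|y_i-V(x)|\le1$ we have $e^{-c|y_i|}\le Cf_x(y_i)$, so the remaining integral is at most $N^C|B|\,\mathbb P(\mathcal G^c)^{1/2}$. Elsewhere, $a_i\ne0$ forces the sample quantile to be more than $1/2$ away from $V(x)$. Then, among the other $N-1$ losses, at least $k$ exceed $V(x)+1/2$ or at most $k$ exceed $V(x)-1/2$. This has exponentially small probability, which proves the claim.

By Lemma 8 and compactness of $D$, all moments of $(1,G,H)$ are bounded uniformly in $x$. The two claims with $m=2d+1$ give the first assertion of the lemma.

*Equicontinuity.* On $\mathcal G$ take a set $I$ of $\lceil\tau n\rceil$ regular indices, where $\tau<c_0$. Let $H^I$ be $H$ with these indices integrated out. By (11) and Lemma 7(i),

$$H=\frac1{f\sqrt n}\sum_iK''(r_i)\,\bar\eta_i\bar\eta_i^T+o(1)\quad\text{in }L^2.$$

The $r_i$ depend only on $\mathbf y$, so $\mathbb E[|H-H^I|^2;\,\mathcal G]\le C\tau+o(1)$. Since $\det_+$ is the product of the positive parts of the eigenvalues,

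$$|\det\nolimits_+H-\det\nolimits_+H^I|\le C\,|H-H^I|\,(|H|+|H^I|)^{d-1}.$$

By Cauchy–Schwarz and the two claims, $\rho_{N,x}$ is uniformly within $C\sqrt\tau+o(1)$ of the density of $\mathbb E[\det_+H^I;\,G\in db,\ \mathcal G]$. The latter is a mixture of translates of conditional densities of $G_I$, with bounded total mass. It is therefore Lipschitz with a constant $C_\tau$.

As $\tau$ is arbitrary, the functions $\rho_{N,x_N}$ are asymptotically equicontinuous. By Lemma 8 they converge weakly to $\rho_x$. Hence they converge locally uniformly. □

**Proof of Theorem 2.** Note that $h\sqrt n=(\epsilon^3/N)^{1/4}\to0$.

*Expectations.* Apply Lemma 10 in (23). The region outside small fixed neighborhoods of the critical points contributes $O(n^{-1/2})$. Near $x^*$ substitute $x(a)=x_N^*+a/\sqrt n$. Then $b_N(a)=\sqrt n\,\nabla V_\epsilon(x(a))$ satisfies $|b_N(a)|\ge c|a|$ and tends to $\mathcal Ha$. Dominated convergence gives the limiting intensity $\rho_{x^*}(-\mathcal Ha)\,da$.

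At $x^*$ we have $\bar\eta=\eta$. Also

$$\int K'^2=\frac{3}{8\sqrt\pi\,\sigma},\qquad \int K''^2=\frac{15}{16\sqrt\pi\,\sigma^3}.$$

So by (22) the limiting intensity is $\mathcal C(x^*)\gamma_{x^*}(da)$. This proves that the expectations in (13) and (14) converge to the stated limits.

*Lower bound in probability.* For $Z\in C^2(Q)$, let $\mathcal N(Z)$ count the nondegenerate local minima of $Z$ in the interior of $Q$. This functional is lower semicontinuous, so it is the increasing limit of bounded nonnegative Lipschitz functionals $\Psi_m$. Write $\ell_b(z)=b^Tz$, and let $B'\subset B$ be compact.

A given local minimum of $F$ lies in the cube $x(a)+hQ$ for a set of $a$ of volume $(h\sqrt n)^d$. Hence, for large $N$,

$$(h\sqrt n)^dM_N\big(x_N^*+B/\sqrt n\big)\ge\int_{B'}\Psi_m\big(Z_{N,x(a)}+\ell_{b_N(a)}\big)\,da.$$

By the first part of Lemma 8, the mean of the right side tends to $\int_{B'}\mathbb E\Psi_m(Z_{x^*}+\ell_{\mathcal Ha})\,da$. By the second part, applied to each pair $a\ne a'$, and bounded convergence, its variance tends to zero.

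The area formula and stationarity give $\mathbb E\mathcal N(Z_{x^*}+\ell_b)=\rho_{x^*}(-b)$ for almost every $b$. Let $m\to\infty$ and $B'\uparrow B$. We find that the left side of (14) is at least its claimed limit minus a term tending to zero in probability. Taking large boxes and summing over $x^*$ gives the same for (13).

Finally, if $X_N\ge0$, $\mathbb EX_N\to\mu$ and $(\mu-X_N)_+\to0$ in probability, then

$$\mathbb E|X_N-\mu|=\mathbb EX_N-\mu+2\,\mathbb E(\mu-X_N)_+\to0.$$

This proves (13) and (14). □

**Proof of Theorem 3.** Work on $\mathcal E$. Let $\Theta_N(x,y,s)$ be the vector of the sums

$$n^{-2}\sum_j\psi\Big(\frac{Y_j(x)-y}{\epsilon},s\Big)P(\eta_j),$$

where $\psi\in\{g_{uu},g_{us},g_{ss}\}$ and $P$ is a monomial of degree at most one. Its mean $\Theta$ is bounded in $C^2$, uniformly in $\epsilon$. By (17) there is a rational map $\Phi$, smooth near the relevant values, such that

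$$\nabla\hat V=\Phi\big(\Theta_N(x,\hat V,\hat s)\big),\qquad \nabla V_\epsilon=\Phi\big(\Theta(x,V_\epsilon,s_\epsilon)\big).$$

By assumption 3, (16) applies to the first derivatives of $\Theta_N$. So on $D^+\times\mathbb R\times[-1,1]$, the supremum and the Lipschitz constant of $\Theta_N-\Theta$ are $\tilde O(1/(n\epsilon))$. This is $o(1)$, because $n\epsilon=\sqrt{N\epsilon^3}$. For the same reason, Lemma 5 shows that $(\hat V,\hat s)-(V_\epsilon,s_\epsilon)\to0$ in $C^1$. It follows that the supremum and the Lipschitz constant of $\nabla\hat V-\nabla V_\epsilon$ tend to zero.

Thus $\hat V$ has no critical point outside small balls around the points $x^*$. By the contraction principle it has exactly one, $\hat x$, in each ball. There, $\hat V(x)-\hat V(\hat x)$ differs from $\frac12(x-\hat x)^T\mathcal H(x-\hat x)$ by an arbitrarily small multiple of $|x-\hat x|^2$. So $\hat x$ is a local minimum exactly when $\mathcal H$ is positive definite. The critical points of $V_{\epsilon_*}$ and $V$ agree in number and type, which completes the proof. □
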